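# Optimal oracle inequalities for linear fixed-point equations over arbitrary approximating sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mou, Pananjady and Wainwright proved an optimal oracle inequality for solving a linear fixed-point equation from noisy samples, with the solution approximated in a subspace. They asked what happens for nonlinear approximating sets. We prove an oracle inequality for every totally bounded set, under second-moment conditions on the noise. Its approximation factor is at most the worst factor of a single line. Its leading statistical term is the local-entropy radius of the set, and this term is optimal up to universal constants for every star-shaped set. Neither convexity nor a convergent entropy integral is needed. The main device is a family of adjoint test functions that stops the operator from amplifying discretization error. We also construct one estimator that satisfies the original inequality and a local-entropy refinement of it simultaneously.

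## 1 Introduction

Policy evaluation, Galerkin schemes and instrumental-variable regression all lead to an equation
$$v=Lv+b \tag{1}$$
in a real Hilbert space $\mathbb X$. The pair $(L,b)$ is seen only through $n$ i.i.d. unbiased observations $(L_i,b_i)$. When $\mathbb X$ is large, one approximates the solution $v^*$ within a known set $F$ and compares the risk with
$$\mathcal A(F):=\inf_{f\in F}\|f-v^*\|^2 .$$

For a $d$-dimensional subspace $\mathbb S$, Mou, Pananjady and Wainwright [1, Theorem 1] showed that averaged stochastic approximation satisfies
$$\mathbb E\|\hat v-v^*\|^2\le(1+\omega)\,\alpha(M,\gamma)\,\mathcal A(\mathbb S)+c\Big(1+\frac1\omega\Big)\Big\{\frac{\operatorname{tr}\Gamma}{n}+\mathcal H_n\Big\}. \tag{2}$$
The terms are defined in Section 2.3. They also proved that the factor $\alpha(M,\gamma)$ and the trace term are optimal. Their final section asks for the corresponding theory for nonlinear sets, and mentions star-shaped sets, $\ell_1$-balls, Sobolev ellipses and neural networks.

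In regression, one would replace $F$ by a $\rho$-net and pay $\rho^2$ plus an entropy term. Here the discretization error is itself a misspecification, so it gets multiplied by the approximation factor. If $\|L\|\le\gamma<1$ and $F$ has entropy $u^{-p}$ at scale $u$, that route gives
$$\inf_\rho\Big\{\frac{\rho^2}{1-\gamma}+\frac{\rho^{-p}}{(1-\gamma)^2n}\Big\}\asymp(1-\gamma)^{-\frac{4+p}{2+p}}\,n^{-\frac2{2+p}} .$$
We show that the amplification can be removed from the leading term. That term becomes $(1-\gamma)^{-4/(2+p)}n^{-2/(2+p)}$ for every $p>0$, and the optimal approximation factor is retained.

### 1.1 Contributions and organization

- Theorem 1 is an oracle inequality for an arbitrary totally bounded set. Like (2), it has an approximation term, a leading statistical term and a term that is typically of higher order.
- Theorem 2 strengthens (2) in its own setting. One estimator satisfies both (2) and a second bound, in which $\operatorname{tr}\Gamma/n$ is replaced by $\|\Gamma\|/n$ plus a local-entropy term.
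- Theorem 3 shows that the leading term of Theorem 1 is optimal for each star-shaped set. It also shows that the worst-case factor cannot be lowered and that the last term cannot be deleted.

Section 2 sets up the problem, Section 3 states the results and Section 4 applies them. The proofs are in Section 5.

### 1.2 Related work

**Linear approximation.** The factor $1/(1-\gamma^2)$ goes back to Tsitsiklis and Van Roy [2], and instance-dependent factors to Yu and Bertsekas [3]. After [1], Li, Lan and Pananjady [4] gave accelerated instance-optimal algorithms, and Amortila, Jiang and Szepesvári [5] studied optimal off-policy factors. These results concern subspaces.

**Nonlinear approximation.** Duan, Wang and Wainwright [6] obtained optimal rates for policy evaluation with kernel classes. The closest general result we know is due to van der Laan and Kallus [7], who also handle distribution shift. They require a convex class with a finite entropy integral, and their squared approximation factor is $(1-\gamma)^{-2}$ for contraction modulus $\gamma$. Tournament methods [8, 9] select from a finite list of candidates. Our concern is the passage from finite lists to infinite sets, which is where the amplification above arises.

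**Borrowed tools.** Local entropy is the classical measure of complexity for direct observations [10, 11, 12]; see [13] for star-shaped constraints. Our weight update adapts second-order multiplicative weights [14, 15], using Catoni's polynomial [16] to allow heavy tails. We also use medians of means [17], Nash's fixed-point map [18] and a constrained-risk argument in the manner of Brown and Low [19]. The adjoint test functions are related in spirit to affine tests between convex sets [20] and to debiasing in sparse regression [21].

### 1.3 Notation

The letters $c,c_0,c_1$ denote positive universal constants, and $c$ may change from line to line. For operators, $\|\cdot\|$ is the operator norm. We write $[x]_+=\max\{x,0\}$. A set is *$r$-separated* if its pairwise distances exceed $r$. We write $N(u)$ for the least size of a subset of $F$ whose closed $u$-balls cover $F$.

## 2 Background

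### 2.1 Problem formulation

Let $L$ be bounded with $\|L\|\le\gamma$; we allow $\gamma\ge1$. Put $A=I-L$ and $A_i=I-L_i$, and define the residuals
$$r(v)=Av-b=A(v-v^*),\qquad r_i(v)=A_iv-b_i .$$
Let $F$ be totally bounded with diameter $\Delta>0$, and let $\mathbb V=\operatorname{span}(F-F)$. This span may be infinite-dimensional.

**Assumption 1.** There are known constants $\mu,\sigma,\varsigma>0$ such that:

- (a) $\langle y,Ay\rangle\ge\mu\|y\|^2$ for all $y\in\mathbb V$;
- (b) $\mathbb E\langle y,r_1(f)\rangle^2\le\sigma^2\|y\|^2$ for all $y\in\mathbb V$ and $f\in F$;
- (c) $\operatorname{var}\langle y,A_1z\rangle\le\varsigma^2\|y\|^2\|z\|^2$ for all $y,z\in F-F$.

Part (a) is the coercivity condition of [1]. It holds with $\mu=1-\gamma$ when $\gamma<1$. Parts (b) and (c) are basis-free counterparts of the noise conditions of [1], except that (b) is uncentered.

By convexity, (b) extends to $f\in\operatorname{conv}F$. For $f,g\in F$ we have $\mu\|f-g\|^2\le\langle f-g,r(f)-r(g)\rangle\le2\sigma\|f-g\|$, and therefore
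$$\mu\Delta\le2\sigma. \tag{3}$$

### 2.2 Approximation factor and complexity

Define
$$\alpha_F:=\sup_{y\in\mathbb V\setminus\{0\}}\frac{\|y\|^2\|A^*y\|^2}{\langle y,Ay\rangle^2},\qquad
\bar\alpha:=1+\frac{\gamma^2-\kappa_0^2}{(1-\kappa_0)^2},\qquad \kappa_0:=\min\{1-\mu,\gamma^2\}.$$

**Lemma 1.** *We have $1\le\alpha_F\le\bar\alpha$, and $\bar\alpha\le1/(1-\gamma^2)$ if $\gamma<1$. Moreover, for all $y\in\mathbb V$ and $a\in\mathbb X$,*
$$\|y+a\|^2\le\alpha_F\|a\|^2+\frac2\mu\big[\langle y,A(y+a)\rangle\big]_+ . \tag{4}$$

See Section 5.1.1 for the proof.

Let $\mathcal M(r)$ be the largest size of an $r$-separated subset of $F$ contained in some closed ball of radius $2r$. The *local entropy* and the *critical radius* are
$$D(\rho):=\max\Big\{1,\ \sup_{r\ge\rho}\log\mathcal M(r)\Big\},\qquad
\rho_n:=\inf\Big\{\rho>0:\ \rho^2\ge\frac{\sigma^2D(\rho)}{\mu^2n}\Big\}.$$
We call a pair $(\rho,\eta)$ of positive numbers *admissible* for $n$ if
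$$\rho^2\ge\frac{\sigma^2D(\rho)}{\mu^2n}\qquad\text{and}\qquad n\ge c_0\Big(1+\frac{\varsigma^2}{\mu^2}\Big)\log\big(eN(\eta)\big). \tag{5}$$
The first condition holds for every $\rho>\rho_n$. The second is the analogue of the sample-size condition of [1], with entropy in place of dimension.

### 2.3 The subspace case

Let $\Pi$ be the orthogonal projection onto a subspace $\mathbb S$ with orthonormal basis $\phi_1,\dots,\phi_d$. Let $M=\Pi L|_{\mathbb S}$, and suppose that $\kappa:=\frac12\lambda_{\max}(M+M^\top)<1$. Let $\bar v$ solve $\bar v=\Pi(L\bar v+b)$. Lemmas 3 and 4 of [1] give
$$\|\bar v-v^*\|^2\le\alpha(M,\gamma)\,\mathcal A(\mathbb S), \tag{6}$$
where $\alpha(M,\gamma)=1+\lambda_{\max}\big((I-M)^{-1}(\gamma^2I-MM^\top)(I-M)^{-\top}\big)$. Thus $\bar\alpha$ is the factor of a line on which $M=\kappa_0$.

Assumption 1(W) of [1] requires, for all $j\le d$ and $z\in\mathbb S$,
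$$\mathbb E\langle\phi_j,(L_1-L)z\rangle^2\le\sigma_L^2\|z\|^2,\qquad\mathbb E\langle\phi_j,b_1-b\rangle^2\le\sigma_b^2. \tag{7}$$
With $\Sigma^*=\operatorname{cov}(\Pi b_1)+\operatorname{cov}(\Pi L_1\bar v)$, the remaining terms in (2) are
$$\Gamma=(I-M)^{-1}\Sigma^*(I-M)^{-\top},\qquad
\mathcal H_n=\frac{\sigma_L(\sigma_L^2\|\bar v\|^2+\sigma_b^2)}{(1-\kappa)^3}\Big(\frac dn\Big)^{3/2}.$$

## 3 Main results for general approximating sets

### 3.1 Upper bounds

Fix $\omega\in(0,1]$ and an admissible pair $(\rho,\eta)$. Set $\tau=\omega/7$ and $\beta=\tau\mu/(100\sigma^2)$. Let $G\subseteq F$ be an $\eta$-net of size $N(\eta)$. The estimator has three parts.

**Estimating the operator.** Let $K$ be the least odd integer with $K\ge4\log(e|G|)$. Split the first $\lfloor n/2\rfloor$ observations into $K$ equal blocks, discarding any remainder. For $f,f',h,g\in G$, let $\hat a(f,f';h,g)$ be the median of the block averages of $\langle f-f',A_i(h-g)\rangle$.

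**One pass.** A pass takes a partition of $G$ into nonempty cells $G_j$, a positive prior $\pi$ on the cells, and $m$ fresh observations.

Given a probability vector $\lambda$ on the cells, choose distributions $p_j$ on $G_j$ such that
$$\varphi_{j,h}:=\mathbb E_{f,f',g}\,\hat a(f,f';h,g)\le0\qquad\text{for all $j$ and all }h\in G_j. \tag{8}$$
Here $f\sim\sum_k\lambda_kp_k$ and $f',g\sim p_j$ are independent. Lemma 2 below shows that such a choice exists. Put
$$u_j=\sum_{g\in G_j}p_j(g)\,g,\qquad u=\sum_j\lambda_ju_j,\qquad y_j=u-u_j .$$

If $\hat a$ were exact, (8) would read $\langle A^*y_j,h-u_j\rangle\le0$ for all $h\in G_j$. So $u_j$ is the projection of $u$ onto $\operatorname{conv}G_j$ for the *adjoint* problem. When a residual is tested against $y_j$, the unknown position of the oracle inside $G_j$ then contributes a term of favorable sign.

Start from $\lambda_1=\pi$. At step $t=1,\dots,m$, compute $u_t,u_{t,j},y_{t,j}$ from $\lambda_t$, take the next observation, and set
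$$X_{t,j}=\beta\langle y_{t,j},r_t(u_t)\rangle,\qquad\psi_{t,j}=\beta^2\sigma^2\|y_{t,j}\|^2,$$
$$q_{t,j}=1+X_{t,j}+\tfrac12X_{t,j}^2-\psi_{t,j},\qquad Z_t=\sum_k\lambda_{t,k}q_{t,k},\qquad\lambda_{t+1,j}=\frac{\lambda_{t,j}q_{t,j}}{Z_t}. \tag{9}$$
By (3) and $\|y_{t,j}\|\le\Delta$, we have $\psi_{t,j}\le1/4$, and so $q_{t,j}\ge1/4$. The pass returns $\bar u=m^{-1}\sum_tu_t$.

**Restarts.** Let $k_*=\lfloor\log_4n\rfloor$, and pick any $\hat v^{(k_*+1)}\in F$. For $k=k_*,\dots,1$, do the following with $\varrho_k=2^k\rho$.

1. Take a maximal $\varrho_k$-separated set $\{g_j\}\subseteq G$. Form cells by assigning each point of $G$ to a nearest $g_j$.
2. Let $\ell_j$ be the least integer $\ell\ge1$ with $\|g_j-\hat v^{(k+1)}\|\le2^\ell\varrho_k$. Set $\pi_j\propto e^{-2D(\rho)\ell_j}$.
3. Run a pass on $m_k=\lfloor n/4^k\rfloor$ fresh observations, and call its output $\hat v^{(k)}$.

The passes use at most $n/3$ observations. The final estimate is $\hat v_n=\hat v^{(1)}\in\operatorname{conv}F$.

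#### 3.1.1 A finite-sample upper bound

**Theorem 1.** *Under Assumption 1, for every $\omega\in(0,1]$ and every admissible pair $(\rho,\eta)$,*
$$\mathbb E\Big[\|\hat v_n-v^*\|^2-(1+\omega)\,\alpha_F\,\mathcal A(F)\Big]_+\le\frac c\omega\Big\{\rho^2\log\frac e\omega+\alpha_F\,\eta^2\Big\}. \tag{10}$$
*In particular, $\mathbb E\|\hat v_n-v^*\|^2$ is at most $(1+\omega)\alpha_F\mathcal A(F)$ plus the right-hand side of (10).*

We prove this theorem in Section 5.1.

The factor $\alpha_F$ multiplies only the fine scale $\eta$, at which the operator is learned. It does not multiply the statistical scale $\rho$.

The fine-scale term is negligible whenever $D(u/2)\le C_FD(u)$ for some constant $C_F$ and all $u$. To see this, fix $\epsilon>0$ and the problem constants. The counting bound (13) below gives
$$\log N(\epsilon\rho_n)=O\big(n\rho_n^2\log(1/\rho_n)\big)=o(n).$$
Hence $(2\rho_n,\epsilon\rho_n)$ is admissible for all large $n$.

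#### 3.1.2 Strengthening the subspace bound

Split the sample into three equal parts. On the first, compute the estimate $w$ of Theorem 1, with $\omega/7$ in place of $\omega$. On each of the other two, run
$$v_{t+1}=v_t-\beta'\,\Pi r_{t+1}(v_t),\qquad v_0=0,\qquad\beta'=\frac1{\sigma_L\sqrt{dm}},\qquad m=\lfloor n/6\rfloor,$$
and average $v_m,\dots,v_{2m-1}$. This is the scheme of [1]; call its two outputs $\tilde v$ and $\tilde v'$. Let $\check v$ be the point of the segment $[w,\tilde v]$ nearest to $\tilde v'$.

**Theorem 2.** *Suppose that (7) holds and that*
$$(1-\kappa)\sqrt n\ge c_0\Big(\sigma_L\sqrt d+\frac{\|I-M\|^2}{\sigma_L\sqrt d}\Big). \tag{11}$$

*(a) Whatever the first-stage estimate $w$, the estimate $\check v$ satisfies (2) for every value $\omega>0$ there.*

*(b) If Assumption 1 also holds and $(\rho,\eta)$ is admissible for $\lfloor n/3\rfloor$, then*
$$\mathbb E\|\check v-v^*\|^2\le(1+\omega)\max\big\{\alpha_F\mathcal A(F),\,\alpha(M,\gamma)\mathcal A(\mathbb S)\big\}+\frac c\omega\Big\{\frac{\|\Gamma\|}n+\rho^2\log\frac e\omega+\alpha_F\eta^2+\mathcal H_n\Big\}.$$

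See Section 5.2 for the proof. The second summand in (11) reflects a stepsize restriction that is also imposed in [1, Lemma 5].

For example, suppose $M$ is symmetric with $\kappa\le\gamma^2$, take $\mu=1-\kappa$, and let $F$ be a bounded set of $s$-sparse vectors in $\mathbb S$. Then $\alpha_F\le\bar\alpha=\alpha(M,\gamma)$. If $\Pi v^*\in F$, part (b) has the same approximation term as (2), and its leading statistical term scales as $s\log(ed/s)/n$ instead of $d/n$. If $\Pi v^*\notin F$, part (a) still applies. The estimator need not know which case holds.

### 3.2 Lower bounds

Let $\mathfrak C(F)$ be the class of instances with $\|L\|\le\gamma$ and $I-L$ invertible that satisfy Assumption 1. Let $\mathfrak R_n(F)$ be the minimax mean-squared error over the instances in $\mathfrak C(F)$ with $v^*\in F$. Estimators may take any value in $\mathbb X$. We call $F$ *star-shaped* if it contains the segment from some fixed center to each of its points.

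**Theorem 3.** *Let $\mu\in(0,1]$ and $\gamma>0$.*

*(a) If $F$ is star-shaped, $\gamma\ge1-\mu$ and $\sigma\ge2\mu\Delta$, then $\mathfrak R_n(F)\ge c\min\{\rho_n,\Delta\}^2$.*

*(b) Suppose that $F^\perp$ is infinite-dimensional and $\sigma\ge\Delta$. For each $\alpha'\in[0,\bar\alpha)$ there is an $\varepsilon_0>0$, independent of $n$, such that no estimator satisfies $\mathbb E\|\hat v-v^*\|^2\le\alpha'\mathcal A(F)+\varepsilon_0$ throughout $\mathfrak C(F)$.*

*(c) Let $\dim\mathbb X=\infty$, $\gamma<1$ and $(\mu,\sigma,\varsigma)=(1-\gamma,4,1)$. For every large $n$ there is a star-shaped $F$ for which $\rho=\eta=3$ is admissible and $\mathfrak R_n(F)\ge\frac1{10(1-\gamma^2)}$.*

See Section 5.3 for the proof.

By (3), the condition on $\sigma$ in part (a) costs only a constant factor. So for fixed $\omega$, and every star-shaped set with the doubling property of Section 3.1.1, the best possible remainder is of order $\rho_n^2$ for all large $n$. The constants do not depend on $F$, $\mu$ or $\sigma$.

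Part (b) adapts [1, Theorem 2]. Part (c) shows that local entropy alone does not bound the risk at all sample sizes: if the operator cannot be learned on a fine enough net, an error of order $\bar\alpha\eta^2$ can occur even when $v^*\in F$.

## 4 Consequences for specific models

### 4.1 Sparse sets, $\ell_1$-balls and ellipses

Put $n_1=\mu^2n/\sigma^2$ and $n_2=\mu^2n/(\mu^2+\varsigma^2)$.

**Corollary 1.** *Under Assumption 1, the bound (10) holds with the following choices.*

*(a) If $F$ lies in a union of $e^Q$ subspaces of dimension $d$, and $n_2\ge c(Q+d)$, then*
$$\rho^2\le c\,\frac{Q+d}{n_1},\qquad\eta^2\le c\,\Delta^2e^{-n_2/(c_0d)}.$$

*(b) If $\log N(u)\le(R/u)^p$ for all $u>0$, and $n_2\ge2c_0$, then*
$$\rho^2\le c\Big(R^{\frac{2p}{2+p}}n_1^{-\frac2{2+p}}+n_1^{-1}\Big),\qquad\eta^2=R^2(2c_0/n_2)^{2/p}.$$

*Proof.* In case (a), volume comparison gives $D(\rho)\le Q+d\log5$ and $N(\eta)\le e^Q(1+2\Delta/\eta)^d$. In case (b), $D(\rho)\le\max\{1,\log N(\rho/2)\}$. Substitute these bounds into (5). ∎

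Part (a) covers bounded $s$-sparse combinations of $P$ arbitrary vectors, with $Q=s\log(eP/s)$ and no restricted-eigenvalue condition. Part (b) covers Sobolev ellipses of any positive smoothness. By Maurey's bound it also covers $\ell_1$-balls of radius $B$ over $P$ unit vectors, with $p=2$ and $R^2=cB^2\log(2P)$.

### 4.2 Policy evaluation

Let $\mathbb X=L^2(\xi)$, where $\xi$ is a stationary law of a Markov kernel $\mathsf P$, and let $L=\gamma\mathsf P$ with $\gamma<1$. We observe i.i.d. triples with $s_i\sim\xi$, $s_i^+\sim\mathsf P(s_i,\cdot)$ and rewards $|R_i|\le1$. The estimator needs only the unbiased scalars
$$\langle y,A_iz\rangle:=y(s_i)\big(z(s_i)-\gamma z(s_i^+)\big),\qquad\langle y,b_i\rangle:=y(s_i)R_i .$$
Let $F$ consist of functions bounded by $B$. Let $H_\infty(u)$ be $\log N(u)$ computed in the supremum norm.

**Corollary 2.** *Let $\rho,\eta>0$ and $\omega\in(0,1]$, and suppose $n\ge c(1+H_\infty(\eta))/(1-\gamma)^2$. There is an estimator, not depending on $\xi$, such that*
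$$\mathbb E\|\hat v-v^*\|^2\le\frac{1+\omega}{1-\gamma^2}\,\mathcal A(F)+\frac c\omega\Big\{\rho^2+\frac{(1+B)^2(1+H_\infty(\rho))}{(1-\gamma)^2n}+\frac{\eta^2}{1-\gamma}\Big\}.$$

See Section 5.4 for the proof. Neither convexity nor Bellman completeness is assumed, so neural networks with bounded weights and inputs are covered. For a Hölder ball with $H_\infty(u)\lesssim u^{-p}$ and any $p>0$, the remainder is at most of order
$$\big[(1-\gamma)^2n\big]^{-\frac2{2+p}}+(1-\gamma)^{-1}\big[(1-\gamma)^2n\big]^{-\frac2p}.$$

## 5 Proofs

### 5.1 Proof of Theorem 1

The proof uses three further lemmas. For later use, we state them with an auxiliary norm $\|\cdot\|_*\ge\|\cdot\|$, and require Assumption 1(c) only with $\|z\|_*$ in place of $\|z\|$. In Theorem 1 the two norms coincide.

**Lemma 2.** *For every $\lambda$, the system (8) has a solution, which can be chosen measurably in $(\lambda,\hat a)$.*

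**Lemma 3.** *Let $\Theta$ be the least nonnegative number such that, for all $f,f',h,g\in G$,*
$$\big|\hat a(f,f';h,g)-\langle f-f',A(h-g)\rangle\big|\le\Theta\,\|f-f'\|\,\|h-g\|_* .$$
*If $n\ge c_0(1+\varsigma^2/\mu^2)\log(e|G|)$, then $\mathbb E\Theta^2\le\mu^2$.*

**Lemma 4.** *Consider a pass with $\tau\in(0,1]$, cells of $\|\cdot\|_*$-diameter at most $\varrho$, and a prior determined by earlier data. Fix $g^*\in G_j$ and put $a=g^*-v^*$. There is a random variable $W\ge0$ with $\mathbb EW\le2$ such that, almost surely,*
$$\|\bar u-v^*\|^2\le(1+\tau)\alpha_F\|a\|^2+\frac c\tau\Big\{\Big(1+\frac{\Theta^2}{\mu^2}\Big)\varrho^2+\frac{\sigma^2\big(\log(1/\pi_j)+W\big)}{\mu^2m}\Big\}. \tag{12}$$

We first deduce the theorem. Write $D=D(\rho)$. Let $g^*$ be a point of $G$ nearest to $v^*$, so that $a=g^*-v^*$ satisfies $\|a\|\le\sqrt{\mathcal A(F)}+\eta$.

**Counting cells.** For $r\ge\rho$ and every integer $\ell\ge1$,
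$$\text{an $r$-separated subset of $F$ has at most $e^{\ell D}$ points in any ball of radius $2^\ell r$.} \tag{13}$$
For $\ell=1$ this follows from the definition of $D$. For the induction step, take a maximal $2^\ell r$-separated subset of the part of $F$ in a ball of radius $2^{\ell+1}r$. It has at most $e^D$ points, and the balls of radius $2^\ell r$ around them cover that part.

By (13), the unnormalized prior weights in any stage sum to at most $\sum_{\ell\ge1}e^{-\ell D}<1$. Hence $\log(1/\pi_j)\le2D\ell_j$.

**One stage.** Put $E_k=\|\hat v^{(k)}-v^*\|^2$. In stage $k$, let $G_j$ be the cell containing $g^*$, and let $x=\|g_j-\hat v^{(k+1)}\|/\varrho_k$. For any $\epsilon\in(0,1]$,
$$\ell_j\le1+[\log_2x]_+\le1+\log_2(1/\epsilon)+\epsilon^2x^2,\qquad\varrho_k^2x^2\le3\big(\varrho_k^2+\|a\|^2+E_{k+1}\big).$$
The cells have diameter at most $2\varrho_k$, and (5) gives $\sigma^2D/(\mu^2m_k)\le2\varrho_k^2$. So Lemma 4 yields, for some $c_1\ge1$,
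$$E_k\le(1+\tau)\alpha_F\|a\|^2+\frac{c_1}\tau\Big\{\varrho_k^2\Big(\log\frac e\epsilon+\frac{\Theta^2}{\mu^2}+W_k\Big)+\epsilon^2\big(\|a\|^2+E_{k+1}\big)\Big\}.$$
Choose $\epsilon^2=\tau^2/(8c_1)$ and apply Lemma 3. We obtain
$$E_k\le(1+2\tau)\alpha_F\|a\|^2+\frac\tau8E_{k+1}+4^kT_k,\qquad T_k\ge0,\qquad\mathbb ET_k\le\frac c\tau\,\rho^2\log\frac e\tau. \tag{14}$$

**Unrolling.** By (3) and (5), $\Delta^2\le4n\rho^2\le16\cdot4^{k_*}\rho^2$. Thus $E_{k_*+1}\le2\|a\|^2+32\cdot4^{k_*}\rho^2$. Iterating (14) gives
$$E_1\le\Big(\frac{1+2\tau}{1-\tau/8}+\frac\tau4\Big)\alpha_F\|a\|^2+16\rho^2+8\sum_{k=1}^{k_*}2^{-k}T_k .$$
The bracket is at most $1+3\tau$. Finally, $\|a\|^2\le(1+\tau)\mathcal A(F)+(1+1/\tau)\eta^2$ and $(1+3\tau)(1+\tau)\le1+\omega$. This proves (10). ∎

#### 5.1.1 Proof of Lemma 1

The Cauchy–Schwarz inequality gives $\alpha_F\ge1$. For a unit vector $y\in\mathbb V$, put $x=\langle y,Ly\rangle\le1-\mu$. The ratio defining $\alpha_F$ is at most $(1-2x+\gamma^2)/(1-x)^2$. This function has derivative $2(\gamma^2-x)/(1-x)^3$. Its maximum over $x\le1-\mu$ is therefore attained at $\kappa_0$ and equals $\bar\alpha$. If $\gamma<1$, its maximum over all $x<1$ is $1/(1-\gamma^2)$.

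Inequality (4) is trivial for $y=0$. Otherwise, let $z=\|y\|^2A^*y/\langle y,Ay\rangle$. Then $\langle z,y\rangle=\|y\|^2$, so $\|z-y\|^2\le(\alpha_F-1)\|y\|^2$. Consequently
$$\|y+a\|^2-2\langle z,y+a\rangle=\|a\|^2-\|y\|^2-2\langle z-y,a\rangle\le\alpha_F\|a\|^2 .$$
Also, $\langle z,y+a\rangle$ equals $\langle y,A(y+a)\rangle$ times a number in $(0,1/\mu]$. This proves (4). ∎

#### 5.1.2 Proof of Lemma 2

Since $K$ is odd, $\hat a(f,f';h,g)=-\hat a(f,f';g,h)$. Hence $\sum_hp_j(h)\varphi_{j,h}=0$ for every $j$ and every choice of the distributions.

Put $z_j=\sum_h[\varphi_{j,h}]_+$. The map
$$p_j(h)\longmapsto\frac{p_j(h)+[\varphi_{j,h}]_+}{1+z_j}$$
is a continuous self-map of a product of simplices, so it has a fixed point by Brouwer's theorem. At a fixed point, $[\varphi_{j,h}]_+=z_jp_j(h)$. Therefore
$$\sum_h[\varphi_{j,h}]_+^2=z_j\sum_hp_j(h)\varphi_{j,h}=0,$$
which is (8). The solution set is compact and has a closed graph in $(\lambda,\hat a)$, so its lexicographic minimum is a measurable choice. ∎

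#### 5.1.3 Proof of Lemma 3

Let $m_0\ge n/(cK)$ be the block size. Fix a quadruple and $x\ge1$. By Chebyshev's inequality, a block average deviates from its mean by more than $x\varsigma\|f-f'\|\|h-g\|_*/\sqrt{m_0}$ with probability at most $x^{-2}$. The median does so only if at least $K/2$ blocks do, which has probability at most $(2/x)^K$. A union bound gives
$$\mathbb P\big(\Theta>x\varsigma/\sqrt{m_0}\big)\le|G|^4(2/x)^K\le(2e/x)^K .$$
Since $K\ge5$, integration yields $\mathbb E\Theta^2\le c\varsigma^2K/n$. This is at most $\mu^2$ if $c_0$ is large enough. ∎

#### 5.1.4 Proof of Lemma 4

Let $\mathbb E_t$ denote expectation given all data preceding step $t$. Write
$$\nu=\beta\sigma^2=\frac{\tau\mu}{100},\qquad y_t=y_{t,j},\qquad V_t^2=\sum_k\lambda_{t,k}\|y_{t,k}\|^2 .$$

**Step 1: the weights.** We have $\sum_k\lambda_{t,k}y_{t,k}=0$, and so $\sum_k\lambda_{t,k}X_{t,k}=0$. Assumption 1(b) gives $\mathbb E_tX_{t,k}^2\le\psi_{t,k}$. Hence $\mathbb E_tZ_t\le1-\frac12\beta\nu V_t^2$.

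Drop the indices $(t,j)$ for a moment. Since $q\ge1/4$, we have $q+\psi\le qe^{4\psi}$. Also $(1+X+X^2/2)(1-X+X^2/2)\ge1$. Thus $1/q\le e^{4\psi}(1-X+X^2/2)$. Using $1+x\le e^x$, we get
$$\mathbb E_tZ_t\le e^{-\beta\nu V_t^2/2},\qquad\mathbb E_t\frac1{q_{t,j}}\le\exp\Big(-\beta\langle y_t,r(u_t)\rangle+\tfrac92\beta\nu\|y_t\|^2\Big). \tag{15}$$

Let $Y_1$ be the product over $t$ of $Z_t$ divided by its bound in (15). Define $Y_2$ likewise from $1/q_{t,j}$. Then $\mathbb EY_1\le1$ and $\mathbb EY_2\le1$, so $W=[\log Y_1]_++[\log Y_2]_+$ has mean at most $2$. By (9), $\prod_tZ_t/q_{t,j}=\pi_j/\lambda_{m+1,j}\ge\pi_j$. Taking logarithms gives
$$\frac1m\sum_t\Big\{\langle y_t,r(u_t)\rangle+\frac\nu2V_t^2-\frac{9\nu}2\|y_t\|^2\Big\}\le\frac{\sigma^2\big(\log(1/\pi_j)+W\big)}{\nu m}. \tag{16}$$

**Step 2: removing the discretization error.** We have
$$u_t-v^*=y_t+a+(u_{t,j}-g^*),\qquad\|u_{t,j}-g^*\|\le\varrho. \tag{17}$$
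For $f\in G_k$ and $f'\in G_j$, the triangle inequality gives $\|f-f'\|\le\|y_{t,k}\|+\|y_t\|+2\varrho$. Apply (8) with $h=g^*$, and use the independence of $f,f',g$ and the definition of $\Theta$:
$$\langle y_t,A(g^*-u_{t,j})\rangle\le\Theta\varrho\,\mathbb E_{f,f'}\|f-f'\|\le\Theta\varrho\big(V_t+\|y_t\|+2\varrho\big).$$
Together with (17) and Young's inequality, this gives
$$\langle y_t,A(y_t+a)\rangle\le\langle y_t,r(u_t)\rangle+\frac\nu2V_t^2+\frac\nu2\|y_t\|^2+\varrho^2\Big(\frac{\Theta^2}\nu+2\Theta\Big). \tag{18}$$

**Step 3: averaging.** Let $\Lambda$ be the right-hand side of (16) plus $\varrho^2(\Theta^2/\nu+2\Theta)$, and let $\bar y=m^{-1}\sum_ty_t$. The function $y\mapsto\langle y,A(y+a)\rangle-5\nu\|y\|^2$ is convex on $\mathbb V$, because $5\nu\le\mu$. So (16), (18) and Jensen's inequality give
$$\langle\bar y,A(\bar y+a)\rangle\le5\nu\|\bar y\|^2+\Lambda .$$
Insert this into (4) and use $\|\bar y\|^2\le2\|\bar y+a\|^2+2\|a\|^2$. We obtain
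$$\Big(1-\frac\tau5\Big)\|\bar y+a\|^2\le\Big(1+\frac\tau5\Big)\alpha_F\|a\|^2+\frac{2\Lambda}\mu .$$
Thus $\|\bar y+a\|^2\le(1+\tau/2)\alpha_F\|a\|^2+3\Lambda/\mu$. By (17),
$$\|\bar u-v^*\|^2\le(1+\tau/3)\|\bar y+a\|^2+(1+3/\tau)\varrho^2 .$$
Since $(1+\tau/3)(1+\tau/2)\le1+\tau$, the bound (12) follows. ∎

### 5.2 Proof of Theorem 2

Put $\bar z=\tilde v-\bar v$ and $\Xi=\mathbb E[\bar z\bar z^\top]$. We claim that
$$\operatorname{tr}\Xi\le c\Big(\frac{\operatorname{tr}\Gamma}n+\mathcal H_n\Big),\qquad\|\Xi\|\le c\Big(\frac{\|\Gamma\|}n+\mathcal H_n\Big). \tag{19}$$

Let $p=(1-\theta)w+\theta\tilde v$, with $\theta\in[0,1]$, be the point of the segment nearest to $\bar v$. If $x$ is a unit vector along the segment, then $\|\check v-p\|\le|\langle x,\tilde v'-\bar v\rangle|$. Since $\tilde v'$ is independent of the segment,
$$\mathbb E\|\check v-p\|^2\le\|\Xi\|. \tag{20}$$

**Part (a).** We have $\|p-\bar v\|\le\|\bar z\|$, so $\mathbb E\|\check v-\bar v\|^2\le4\operatorname{tr}\Xi$. Combine this with (6), (19) and Young's inequality.

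**Part (b).** Put $e_0=p-v^*$, $e_1=w-v^*$ and $e_2=\bar v-v^*$. The projection property says that $\langle e_0-e_2,e_0-e_1\rangle\le0$. Also $e_0=(1-\theta)e_1+\theta e_2+\theta\bar z$. Hence
$$\|e_0\|^2\le\langle e_0,e_1+e_2\rangle-\langle e_1,e_2\rangle=(1-\theta)\|e_1\|^2+\theta\|e_2\|^2+\theta\langle\bar z,e_1+e_2\rangle .$$
Let $U=\max\{\|e_1\|,\|e_2\|\}$ and $\tau=\omega/7$. Since $\bar z$ is independent of $w$,
$$\mathbb E\|e_0\|^2\le\mathbb EU^2+2\|\Xi\|^{1/2}\,\mathbb EU\le(1+\tau)\mathbb EU^2+\|\Xi\|/\tau .$$
By (6) and the positive-part bound (10),
$$\mathbb EU^2\le(1+\tau)\max\big\{\alpha_F\mathcal A(F),\alpha(M,\gamma)\mathcal A(\mathbb S)\big\}+\frac c\tau\Big\{\rho^2\log\frac e\tau+\alpha_F\eta^2\Big\}.$$
Now use (19), (20), Young's inequality and $(1+\tau)^3\le1+\omega$.

**Proof of (19).** We follow the averaging argument of [1], keeping the linear term separate. Put $z_t=v_t-\bar v$ and $s^2=\sigma_L^2\|\bar v\|^2+\sigma_b^2$. Let $\zeta_t=\Pi\big((L_t-L)\bar v+b_t-b\big)$. Then
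$$z_{t+1}=z_t-\beta'(I-M)z_t+\beta'\zeta_{t+1}+\beta'\Pi(L_{t+1}-L)z_t .$$
Condition (11) gives $\beta'(\|I-M\|^2+2\sigma_L^2d)\le1-\kappa$. With (7), this yields
$$\mathbb E\|z_{t+1}\|^2\le\big(1-\beta'(1-\kappa)\big)\mathbb E\|z_t\|^2+4\beta'^2ds^2 .$$
Let $h=\beta'(1-\kappa)m$. For $t\ge m$ it follows that
$$\mathbb E\|z_t\|^2\le e^{-h}\|\bar v\|^2+\frac{4s^2}{\sigma_L^2h}\le\frac{5s^2}{\sigma_L^2h}.$$
Summing the recursion over $m\le t<2m$ gives
$$\bar z=(I-M)^{-1}\Big\{\frac1m\sum_t\zeta_{t+1}+\frac1m\sum_t\Pi(L_{t+1}-L)z_t+\frac{z_m-z_{2m}}{\beta'm}\Big\}.$$
The first contribution is centered, with covariance at most $2\Gamma/m$. The second is a martingale sum. Since $\|(I-M)^{-1}\|\le1/(1-\kappa)$, the second and third contributions each have mean square at most $20s^2/(\sigma_L^2h^3)=20\mathcal H_m$. This proves (19). ∎

### 5.3 Proof of Theorem 3

**Part (a).** This is the standard local packing argument. Take $L_i=L=(1-\mu)I$ and $b_i=\mu v+\frac\sigma2\varepsilon_i$. Here $v$ ranges over a finite subset of $F$, and $\varepsilon_i$ is standard Gaussian on the span of that subset. Then $v^*=v$, and Assumption 1 holds because $\mu^2\Delta^2+\sigma^2/4\le\sigma^2$. The Kullback–Leibler divergence between two such samples is $2n\mu^2\|v-v'\|^2/\sigma^2$.

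Let $\rho=\rho_n/2$, so that $n\mu^2\rho^2/\sigma^2<D(\rho)$.

Suppose that $D(\rho)\ge4$. For some $r\ge\rho$, there are $e^{D(\rho)}$ points of $F$ with pairwise distances in $(r,4r]$. Shrink them toward the center of $F$ by the factor $\rho/(12r)$. The new points lie in $F$ and have pairwise distances in $(\rho/12,\rho/3]$. Their divergences are at most $2D(\rho)/9$, so Fano's inequality gives risk at least $c\rho^2$.

Suppose instead that $D(\rho)<4$. The set $F$ contains a segment of length $\Delta/3$. Take two points on it at distance $\min\{\rho,\Delta\}/3$. Their divergence is less than $1$, and Le Cam's two-point bound gives the claim.

**A family for parts (b) and (c).** Let $e,e_1,\dots,e_J$ be orthonormal, and let $v_0$ be orthogonal to $e_1,\dots,e_J$. For $\delta>0$, put
$$\chi=\sqrt{\gamma^2-\kappa_0^2}>0,\qquad R=\frac{\chi\delta}{1-\kappa_0},\qquad U^2=R^2+\delta^2=\bar\alpha\delta^2 .$$
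Instance $0$ has $L^{(0)}=\kappa_0ee^\top$ and $b^{(0)}=(I-L^{(0)})v_0$. For $1\le k\le J$, instance $k$ has
$$L^{(k)}=L^{(0)}+\chi ee_k^\top,\qquad b^{(k)}=b^{(0)}+\delta e_k .$$
All these operators have norm at most $\gamma$, and each $I-L^{(k)}$ is invertible. The solutions are $v_0$ and $v_k=v_0+Re+\delta e_k$.

We observe $L_i=L+e\varepsilon_i^\top$ and $b_i=b+\varepsilon_i'$, where $\varepsilon_i,\varepsilon_i'$ are independent standard Gaussians on $\operatorname{span}(e_1,\dots,e_J)$. Take $J=\lceil\exp(n(\chi^2+\delta^2))\rceil$.

Let $\mathcal L_k$ be the likelihood ratio of instance $k$ to instance $0$, and let $\bar{\mathcal L}$ be the average of these ratios. The mean shifts are orthogonal, so $\mathbb E_0\mathcal L_k\mathcal L_{k'}=1$ for $k\ne k'$. Also $\mathbb E_0\mathcal L_k^2\le J$, and thus $\mathbb E_0\bar{\mathcal L}^2\le2$. If $\mathbb E_0\|\hat v-v_0\|^2\le\epsilon$, then
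$$\frac1J\sum_{k=1}^J\mathbb E_k\|\hat v-v_k\|^2\ge U^2-2U\,\mathbb E_0\big[\bar{\mathcal L}\,\|\hat v-v_0\|\big]\ge U^2-2U\sqrt{2\epsilon}. \tag{21}$$

**Part (b).** Choose distinct points $v_0$ and $v_0+Re$ in $F$; this fixes $\delta$ independently of $n$. Take $e_1,\dots,e_J\in F^\perp$. For $y\in\mathbb V$ and $f\in F$, every instance has
$$\langle y,r_i(f)\rangle=\langle y,(I-L^{(0)})(f-v_0)\rangle ,$$
so Assumption 1 holds. The approximation error is $0$ for instance $0$ and at most $\delta^2$ for the others. By (21), the proposed guarantee would imply
$$(\bar\alpha-\alpha')\delta^2\le\varepsilon_0+2U\sqrt{2\varepsilon_0}.$$
This fails for small $\varepsilon_0$.

**Part (c).** Here $\kappa_0=\gamma^2$. Take $v_0=0$ and $\delta=1$, so that $U^2=1/(1-\gamma^2)$. Let $F$ be the union of the segments $[0,v_k]$. Every instance then has $v^*\in F$.

Assumption 1(a) holds with $\mu=1-\gamma$, and 1(c) holds with $\varsigma=1$. For $f\in F$ we have $\|Af\|\le\sqrt{1+\chi^2}\le2$, $\|b\|\le1$ and $\operatorname{var}\langle y,r_1(f)\rangle\le\|y\|^2$. So 1(b) holds with $\sigma=4$.

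All of $F$ lies within distance $1$ of the segment $[0,Re]$. Hence $D(3)$ and $N(3)$ are bounded independently of $J$, and $(3,3)$ is admissible for large $n$. Finally, (21) shows that the maximal risk $\epsilon$ of any estimator satisfies $\epsilon\ge U^2-2U\sqrt{2\epsilon}$. This forces $\epsilon\ge U^2/10$. ∎

### 5.4 Proof of Corollary 2

Take $\|\cdot\|_*=\|\cdot\|_\infty$. The assumptions of Lemmas 2–4 hold with $\mu=1-\gamma$, $\sigma=2B+1$ and $\varsigma=2$. Let $G$ be a minimal $\eta$-net in the supremum norm. Partition it into at most $e^{H_\infty(\rho)}$ cells of diameter at most $2\rho$. Run a single pass on the second half of the sample, with the uniform prior.

Only the penalty $\psi_{t,j}$ involves $\xi$. Replace it by $\hat\psi=\beta^2\sigma^2y_{t,j}(s_t)^2$. Then $\mathbb E_t\hat\psi=\psi_{t,j}$ and $X_{t,j}^2\le\hat\psi\le10^{-4}$, so the first bound in (15) is unchanged.

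For the second bound, write $q_{t,j}=1+x$. We have $x\ge X_{t,j}-\hat\psi$ and $|x|\le1.01\,\hat\psi^{1/2}$. Therefore
$$1/q_{t,j}\le1-x+2x^2\le1-X_{t,j}+4\hat\psi ,$$
and the second bound in (15) also holds. The proof of Lemma 4 uses the penalty only through (15) and the positivity of $q_{t,j}$. Taking expectations in (12), and using Lemmas 1 and 3 and $\|a\|\le\sqrt{\mathcal A(F)}+\eta$, gives the corollary. ∎

## 6 Discussion

Passing from a subspace to an arbitrary totally bounded set costs nothing in the worst-case approximation factor. The leading statistical error is that of direct observation at noise level $\sigma/(\mu\sqrt n)$. The unknown operator enters the remainder only through the scale at which it can be learned.

The results have several limits.

- **Computation.** The estimator uses nets and Brouwer fixed points. We do not claim that it is computationally efficient.
- **Tuning.** Theorem 1 requires the constants of Assumption 1 and a choice of $\omega$. We do not know whether the factor $\log(e/\omega)$ is necessary.
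- **Instance dependence.** The term $\rho_n^2$ is minimax for given $(F,\mu,\sigma)$. Unlike $\operatorname{tr}\Gamma/n$, it does not adapt to the full noise covariance. A covariance-adaptive theory for nonlinear sets remains open.
- **Markov reward processes.** Theorem 3 concerns the general observation model. We have not proved matching lower bounds within the class of Markov reward processes.
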